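# Tempered Overfitting in Single-Head Attention: Minimum Norm Is Minimum Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum-norm single-head attention is known to overfit benignly when the signal-to-noise ratio (SNR) is large and every noise token is a fresh Gaussian vector. In text, tokens come from a vocabulary and recur. We prove that this changes the answer. Suppose that the noise tokens follow Zipf's law and labels are flipped with probability $\eta$. Then the test error of the minimum-norm interpolator tends to $2\eta(1-\eta)$ above a sharp SNR threshold, and to $1/2$ below it. No SNR and no dimension make it benign. The reason is that norm minimization in attention performs minimum description length learning. The minimum squared norm equals, up to an explicit factor, the length of the shortest two-part code for the labels, and predictions on new inputs reproduce the label distribution of that code. On the same data with a strong signal, freezing the attention at uniform weights gives a Bayes-optimal interpolator.

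## 1 Introduction

A model that interpolates noisy labels may attain the Bayes error, pay a bounded penalty, or be reduced to guessing. These outcomes are called *benign*, *tempered* and *catastrophic* overfitting [BLLT20, Mal+22]. Which of them the attention mechanism produces is a basic question about Transformers.

Magen et al. [Mag+24] proved benign overfitting for single-head softmax attention and identified the mechanism. On a mislabeled training example, the attention leaves the signal token and moves to a noise token, whose score encodes the wrong label. This is harmless in their model, because that token never appears again. In language, a token that occurred in training also occurs at test time. If the model has learned to rank it above the signal, it will override the signal there too.

We determine the size of this effect. We keep the model and the min-norm learning rule of [Mag+24], and draw the noise tokens of a long sequence from a vocabulary with power-law frequencies. The cheapest interpolator no longer memorizes examples one at a time. It uses words that happen to be shared by many examples with the same label, and it compresses the labels down to their Shannon entropy. As a result, it reproduces the label noise on new data.

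Our contributions are the following.

- In Theorem 5 (Section 3) we compute the minimum norm of an interpolator, including the leading constant, and show that it is a description length. We also find the limiting predictions of every near-minimizer, for arbitrary conditional label probabilities.
- For label-flipping noise this gives test error $2\eta(1-\eta)$, the error of the nearest neighbor rule [CH67], above a sharp SNR threshold, and $1/2$ below it (Corollary 6).
- In Theorems 8 and 9 we show that no interpolator within a constant factor of the minimum norm is benign, and that the exact law persists at every margin, including the max-margin limit.
- In Theorem 10 and Proposition 11 (Section 4) we show that overfitting becomes benign if either the attention is frozen or the tokens do not recur. Thus training the attention can by itself destroy benign overfitting.

Section 2 sets up the problem, and Sections 3 and 4 state the results. Section 5 explains the ideas, and the appendix contains the proofs.

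### Related Work

**Token selection and benign overfitting in attention.** Ataee Tarzanagh et al. [ATLZO23] related attention to max-margin token selection, and Wu et al. [WSOM25] studied such selection over a vocabulary. Benign overfitting with freshly sampled Gaussian noise was proved in [Mag+24, Jia+24, SS25]. For min-norm interpolation with a bounded number of tokens, [Mag+24] shows that an SNR of order $1/\sqrt n$ separates benign from harmful behavior. Empirically, Stoehr et al. [SGZL24] found an attention head that is involved in memorization and attends to rare tokens.

**Tempered overfitting and compression.** The closest work is by Manoj and Srebro [MS23], who proved the law $2\eta(1-\eta)$ for the shortest interpolating program. Harel et al. [Har+24] proved it for minimum-size networks with binary weights. Both rules minimize a discrete size explicitly. We borrow their plan of matching a short interpolator with a counting bound. What is new is that the Euclidean norm of an attention head with real weights acts as such a size, with a constant sharp enough for the plan to succeed.

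Musat [Mus26] relates weight norm to Kolmogorov complexity in another setting. Tempered bounds for univariate ReLU networks appear in [KYS23], and [CL22] shows that sparsity hinders benign overfitting in regression. Nakkiran and Bansal [NB20] conjectured that interpolating classifiers reproduce conditional label distributions. Theorem 5 proves an instance of this for attention.

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$. Logarithms are natural, $H(\cdot)$ is the binary entropy, and $\mathrm{sign}(0)=1$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability $1-o(1)$ over the embeddings and the training set. An $o(\cdot)$ in a hypothesis stands for any fixed sequence of that order.

### 2.1 Data Generation Setting

**Definition 1 (data distribution).** Fix $\alpha>0$, an integer $K$, and a distribution $q$ on $[K]\times\{\pm1\}$ with full support. The *signal tokens* $\mu_1,\dots,\mu_K\in\mathbb R^d$ are orthogonal and have norm $\rho$. The *words* $w\in[V]$ have embeddings $e_w\in\mathbb R^d$ orthogonal to the signals. A sample $(X,y)$ is generated as follows.

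1. Draw $(k,y)\sim q$.
2. Independently, draw a $\mathrm{Poisson}(T)$ number of i.i.d. words from the law $\pi_w\propto w^{-\alpha}$.
3. Let the rows of $X$ be $\mu_k$ and the embeddings of these words, in random order.

The word counts $x_w$ are then independent Poisson variables with means $\theta_w=T\pi_w$. Zipf's law is the case $\alpha=1$. Words will have norm about one, so $\rho$ is the SNR. The training set $\{(X_i,y_i)\}_{i=1}^n$ is i.i.d., with signal indices $k_i$ and count vectors $x_i$.

**Definition 2 (label-flipping model).** Here $K=2$ and $k$ is uniform. The clean label is $+1$ if $k=1$ and $-1$ if $k=2$. The label $y$ is the clean label flipped with probability $\eta\in(0,1/2)$.

### 2.2 Single-Head Attention Model

As in [ATLZO23, Mag+24], the model is $f(X;v,p)=v^\top X^\top\mathbb S(Xp)$, where $\mathbb S$ is the softmax and $v,p\in\mathbb R^d$. We study the learning rule of [Mag+24]:

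$$\mathrm{OPT}_\gamma=\min\left\{\|v\|^2+\|p\|^2:\ y_if(X_i;v,p)\ge\gamma\ \text{ for all } i\in[n]\right\}.\tag{2.1}$$

Rescaling all tokens by a common factor does not change the resulting classifier.

## 3 Tempered Overfitting of the Min-Norm Solution

Define $N$ by $n\theta_w=(N/w)^\alpha$. Thus the words $w\le N$ are those expected to occur at least once in training. Put

$$\Lambda=N/n,\qquad \ell=\log\Lambda,\qquad L=\log\sum_{w>n}\theta_w .$$

**Assumption 3.** There are constants $c,C>0$ such that:

1. The vocabulary is rich: $n^{1+c}\le N\le V\le n^C$.
2. The embeddings are orthonormal, or they are i.i.d. $\mathcal N(0,\Pi/(d-K))$ with $d\ge n^{1+c}$. Here $\Pi$ projects onto the orthogonal complement of the signals.
3. The ratio $\kappa_n=\ell/(n\rho^2)$ has a limit $\kappa\in[0,\infty]$.

Item 1 makes interpolation possible and gives $\ell,L=\Theta(\log n)$. For Zipf's law it holds when $T$ is any positive power of $n$ and $nT\le V\le n^C$, and then $\ell\sim L\sim\log T$. In Item 2, the Gaussian embeddings are the noise tokens of [Mag+24], now drawn once per word. The dimension can be far smaller than the vocabulary, or arbitrarily large. Item 3 only names the SNR regime.

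**Definition 4 (description length).** For $J\subseteq[K]$, let $q_J(y|k)=q(y|k)$ if $k\in J$, and $q_J(y|k)=q(y\mid[K]\setminus J)$ otherwise. With the convention $\infty\cdot0=0$, define

$$H_J=\sum_{k,y}q(k,y)\log\frac1{q_J(y|k)},\qquad \mathrm{DL}(J)=\kappa|J|+H_J,\qquad \mathrm{DL}^*=\min_J\mathrm{DL}(J).$$

This is the length per sample of a two-part code. The code pays $\ell/\rho^2$ for each signal token that it distinguishes, and then encodes the labels.

**Theorem 5.** *Under Assumption 3, w.h.p. the following hold.*

- *The training set can be interpolated, and*
$$\mathrm{OPT}_1=(1+o(1))\,\frac{L^2}{\ell}\,n\,\mathrm{DL}^*.$$
- *Let $(v,p)$ have margin at least $1$ on all but $o(n)$ training samples, and squared norm at most $(1+o(1))\mathrm{OPT}_1$. Then for some minimizer $J$ of $\mathrm{DL}$, a test input satisfies*
$$\mathbb P\big(yf(X;v,p)>0\mid k\big)=q_J(y|k)+o(1)\qquad\text{for all } k\in[K],\ y\in\{\pm1\}.\tag{3.1}$$

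If $n\rho^2\gg\log n$, then $\kappa=0$ and every minimizer has $q_J(y|k)=q(y|k)$. The model then predicts each label with its conditional probability, whereas the Bayes rule always predicts the likelier label.

**Corollary 6.** *In the label-flipping model under Assumption 3, the test error of the solutions of (2.1) with $\gamma=1$ converges in probability to*

$$\begin{cases}2\eta(1-\eta)&\text{if }\kappa<\log2-H(\eta),\\[2pt] 1/2&\text{if }\kappa>\log2-H(\eta).\end{cases}$$

Indeed, $\mathrm{DL}(\emptyset)=\log2$ and $\mathrm{DL}(J)=\kappa|J|+H(\eta)$ for $J\neq\emptyset$. The threshold is $\mathrm{SNR}^2=\ell/(nI)$, where $I$ is the mutual information between the signal and the label. The limiting errors do not depend on the dimension, the sequence length or the exponent $\alpha$.

**Remark 7 (weight decay).** Conclusion (3.1) also holds for global minimizers of the average logistic loss plus $\lambda(\|v\|^2+\|p\|^2)$, with $\lambda=1/(n\log^2n)$. To see this, compare with the interpolator of margin $2\log\log n$ given by (A.2). The comparison shows that a minimizer has loss $o(1)$ and squared norm at most $(1+o(1))\mathrm{OPT}_1$.

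The failure of benign overfitting does not require near-optimality.

**Theorem 8.** *Fix $B>0$. In the label-flipping model under Assumption 3, w.h.p. every $(v,p)$ with margin $1$ on the training set and squared norm at most $BL^2n/\ell$ mispredicts the clean test label with probability at least $e^{-B/\eta}-o(1)$.*

The benign overfitting theorem of [Mag+24] for rule (2.1) concerns large $\gamma$. For long sequences, our law holds there as well.

**Theorem 9.** *Suppose that Assumption 3 holds with $\alpha=1$, orthonormal embeddings, $N\ge n^2$ and $\rho\le n^C$. Then w.h.p., uniformly over all $\gamma\ge1$,*

$$\mathrm{OPT}_\gamma=(1+o(1))\,\frac{\gamma^2+L^2}{\ell}\,n\,\mathrm{DL}^*,$$

*and every solution of (2.1) satisfies (3.1) for some minimizer $J$ of $\mathrm{DL}$.*

## 4 Benign Overfitting without Attention or without Recurrence

We now show that both trained attention and recurring tokens are responsible for the excess error. Let $R^*=\sum_k\min_yq(k,y)$ be the Bayes error. Fixing $p=0$ turns the model into mean pooling.

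**Theorem 10.** *Suppose that Assumption 3 holds with $\alpha=1$ and $n\rho^2/T\to\infty$. For Gaussian embeddings, suppose also that $d/V\to\infty$. Then w.h.p. problem (2.1) with the added constraint $p=0$ is feasible, and its solution has test error $R^*+o(1)$.*

For example, take Zipf's law with $T=\sqrt n$, $V=n^2$ and orthonormal tokens, so that $\rho=1$. With 10% of the labels flipped, the limiting test error is 10% with frozen attention and 18% with trained attention.

The next result checks that long sequences alone do not change the benign behavior found in [Mag+24].

**Proposition 11.** *Let $\pi$ instead be uniform on $V=\lceil(nT)^3\rceil$ words, with $n^c\le T\le n^C$, embeddings as in Assumption 3, and $n\rho^2\to\infty$. Then w.h.p. the solutions of (2.1) with $\gamma=1$ have test error $R^*+o(1)$.*

## 5 Proof ideas

### 5.1 Proof ideas for Section 3

**The norm counts words.** The softmax denominator contains about $e^L$ infrequent words, and there are too many such words to suppress. An infrequent word therefore matters only when its logit is close to $L$ or larger. A further $O(\log\log n)$ lets it dominate the output. So each word in use costs about $L^2$, and the remaining words contribute an almost constant bias. The squared Euclidean norm behaves like $L^2$ times an $\ell_0$ norm.

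**A word is worth $\ell$ nats.** Choosing $m\asymp n/\log n$ of the $N$ relevant words conveys about $m\ell$ nats, and their real weights add only $o(n)$. Conversely, a greedy decision list in the style of Rivest [Riv87] extracts $(1-o(1))\ell$ nats from each word. To avoid losing a constant factor, each word must cover the same fraction of every class.

**Optimal compression fixes the predictions.** A fixed classifier that outputs $y$ with probability $Q(y|k)$ fits the training labels with probability $\prod_iQ(y_i|k_i)$. A union bound shows that the cross-entropy of $Q$ is at most about $m\ell/n$. At the optimum this equals the entropy $H_J$, which forces $Q=q_J$.

### 5.2 Proof ideas for Section 4

With $p=0$, the tail of the vocabulary has a nearly scalar Gram matrix, as in the benign linear models of [BLLT20]. The head spreads each residual over many words, and their contributions cancel at test time. Without recurrence, each selected word serves one training sample and is absent from almost all test inputs.

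## 6 Conclusion

On long sequences with power-law token frequencies, min-norm single-head attention compresses its training labels optimally, and its overfitting is tempered at best. Our results concern norm minimization and are asymptotic, with error terms that decay only logarithmically. They do not describe the trajectory of gradient descent. Whether that trajectory compresses in the same way, and what changes with several heads, remain open.

## A Appendix

Standard tools (F1)–(F5) and basic properties of the data (Lemma 19) are collected in Section A.3.

### A.1 Proofs for Section 3

#### A.1.1 Notations

The index $a$ ranges over all tokens, both signals and words. The *score* $u_a$ and the *logit* $z_a$ are the inner products of token $a$ with $v$ and $p$. We set $x_a=1$ for the signal of a sample and $x_a=0$ for the other signals. Then

$$f(X;v,p)=\frac1Z\sum_ax_ae^{z_a}u_a,\qquad Z=\sum_ax_ae^{z_a}.$$

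Let $\nu_a=\rho^{-2}$ for signals and $\nu_a=1$ for words. Put

$$b=\lceil n/\log^2n\rceil,\qquad M=\log^6n,\qquad D_j=\sum_{w>j}\theta_w.$$

By Lemma 19(b), every set $U$ of signals and at most $n^{1+c/2}$ words satisfies

$$\sum_{a\in U}\nu_a(u_a^2+z_a^2)\le(1+o(1))(\|v\|^2+\|p\|^2).\tag{A.1}$$

Conversely, any scores and logits on $U$ are realized by vectors $v,p$ in the span of $U$. For these vectors the two sides of (A.1) agree up to a factor $1+o(1)$.

#### A.1.2 An interpolator of small norm

**Definition 12.** A *layered list* consists of disjoint token sets $B_1,\dots,B_r$ and a label $\sigma(a)\in\{\pm1\}$ for each of their tokens. It *fits* the training set if, for every $i$:

- $X_i$ contains between $1$ and $M$ occurrences of list tokens;
- all tokens of $X_i$ in the highest layer that it meets have label $y_i$.

**Lemma 13.** *Fix $J\subseteq[K]$. W.h.p. there is a fitting list with $O(1)$ layers whose signals belong to $J$ and which has at most $(1+o(1))nH_J/\ell$ words, all satisfying $w>b$. The list does not depend on the embeddings.*

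*Proof.* Condition on all pairs $(k_i,y_i)$. Each class in $J$ forms a group, and the other classes together form group $0$. We remove samples while appending rules to a decision list. Let $r_g$ be the number of remaining samples in group $g$, and let $r_g^y$ be the number of them with label $y$. The potential

$$\Phi=\sum_g\log\binom{r_g}{r_g^{+}}$$

is nonnegative and does not increase when a sample is removed. Initially $\Phi\le(H_J+o(1))n$ w.h.p., by the law of large numbers and the bound $\binom rj\le e^{rH(j/r)}$.

Start with the current label $y=+1$, and repeat the following until no sample remains.

*Closing step.* If a nonempty group $g$ has $r_g^y<b$, remove its samples of label $y$ and set them aside. If $g\in J$, also append the rule $\mu_g\mapsto-y$ and remove the rest of the group. If $g=0$, set $y=-1$. Group $0$ is empty after two such steps, so there are at most $K+2$ closing steps.

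*Word step.* Otherwise every nonempty group has $r_g^y\ge b$. For integers $0\le t\le t_*:=\lceil\log^4n\rceil$, define

$$j_g(t)=\lfloor tr_g/n\rfloor,\qquad \Delta(t)=\sum_g\log\frac{\binom{r_g}{j_g(t)}}{\binom{r_g^y}{j_g(t)}}.$$

The identity $\binom rj/\binom sj=\binom rs/\binom{r-j}{s-j}$ shows that removing $j_g(t)$ samples of label $y$ from each group lowers $\Phi$ by exactly $\Delta(t)$. Also $\Delta(0)=0$ and

$$0\le\Delta(t+1)-\Delta(t)\le K\log\frac n{b-t_*}=O(\log\log n).$$

Take the largest $t\le t_*$ with $\Delta(t)\le\ell-\sqrt\ell$. Then $t=\Omega(\log n/\log\log n)$, and either $t=t_*$ or $\Delta(t)\ge\ell-2\sqrt\ell$. In both cases some $j_g=j_g(t)$ is positive.

In the $s$-th word step, the candidates are the words $w\equiv s\pmod n$ with $t\le n\theta_w\le t+1$. The second condition defines the interval $[N(t+1)^{-1/\alpha},Nt^{-1/\alpha}]\subset(b,N/2]$. Hence there are at least $\Lambda/\log^{O(1)}n$ candidates. Call a candidate *good* if, in each group $g$, it occurs once in each of exactly $j_g$ remaining samples, all of label $y$, and in no other remaining sample. We append the rule $w\mapsto y$ for the first good candidate and remove the samples that contain it.

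There are at most $n$ word steps, and they inspect different residue classes. So the counts of the candidates are independent of the past. A candidate is good with probability

$$\prod_g\binom{r_g^y}{j_g}\theta_w^{j_g}e^{-\theta_wr_g}=e^{-\Delta(t)}\prod_g\binom{r_g}{j_g}\theta_w^{j_g}e^{-\theta_wr_g}.$$

For a nonempty group we have $j_g^2=o(r_g)$ and $\theta_wr_g\in[j_g,j_g+2]$. By Stirling's formula, each factor on the right is $\Omega((j_g+1)^{-1/2})$. The step therefore fails with probability at most $\exp(-e^{\sqrt\ell}/\log^{O(1)}n)\le n^{-2}$, and w.h.p. no step fails.

*Size.* At most $(1+o(1))nH_J/\ell$ steps lower $\Phi$ by $\ell-2\sqrt\ell$ or more. A step with $t=t_*$ removes at least $\log^2n-1$ samples, so there are $O(b)$ such steps. For each of the $O(b)$ samples set aside, add one of its private words from Lemma 19(d), with the label of that sample. Since $b=o(n/\ell)$, the number of words is as claimed.

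*Layers.* The private words form the highest layer. Below it, the layers are the maximal runs of consecutive rules with the same label, with earlier runs placed higher. The label of the word rules changes at most once and there are at most $K$ signal rules, so there are $O(1)$ layers. A sample removed by a rule contains no token of an earlier rule and no private list word. Hence the highest layer met by any sample gives its label.

It remains to bound the number of occurrences. The choice of a word never inspects samples that were already removed. So the total count of later list words in a given sample is dominated by a $\mathrm{Poisson}(t_*+1)$ variable. W.h.p. it is at most $\log^5n$ for all samples, and each sample has at most two further occurrences of list tokens. ∎

**Lemma 14.** *Suppose that a fitting list is independent of the embeddings and has $O(1)$ layers, signals in $J$, and $m=O(n)$ words, all satisfying $w>b$. Then w.h.p., for all $\gamma\ge1$,*

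$$\mathrm{OPT}_\gamma\le(1+o(1))(\gamma^2+L^2)(m+|J|\rho^{-2})+O(n).$$

*Proof.* For $a\in B_j$, prescribe

$$u_a=\sigma(a)(1+1/\log n)\gamma,\qquad e^{z_a}=D_b\log^{8j}n.$$

For words $w\le b$, prescribe $u_w=0$ and $z_w=-\log T$. For signals outside the list, prescribe $u_a=z_a=0$. Realize these values in the span of the prescribed tokens. List tokens have $z_a=L+O(\log\log n)$ by Lemma 19(a), and $b\log^2T=O(n)$. This gives the norm bound.

Every other word has $|u_w|\le\gamma$ and $|z_w|\le1$ w.h.p. For orthonormal embeddings these values are zero. For Gaussian embeddings, $u_w/\gamma$ and $z_w$ do not depend on $\gamma$. Given the prescribed embeddings, they are centered Gaussians of variance $O(n\log^2n/d)$, so a union bound applies.

Let $B_j$ be the highest layer met by $X_i$. By Lemma 19(c), the tokens outside the list contribute $O(D_b)$ to its denominator $Z_i$. Hence

$$\sum_ax_{ia}e^{z_a}(y_iu_a-\gamma)\ge\gamma D_b\log^{8j}n\left(\frac1{\log n}-\frac{3M}{\log^8n}\right)-O(\gamma D_b)>0.$$

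This is the margin constraint. ∎

Applying both lemmas to a minimizer of $\mathrm{DL}$, we get w.h.p.

$$\mathrm{OPT}_\gamma\le(1+o(1))\frac{\gamma^2+L^2}{\ell}\,n\,\mathrm{DL}^*\qquad\text{for all }\gamma\ge1.\tag{A.2}$$

#### A.1.3 Small norm implies sparsity

**Definition 15.** A function $F(k,x)=\tau_k+\sum_{w\in S}\beta_wx_w$ is a *$(J,m)$-surrogate* of $(v,p)$ if $|S|\le m$, the bias $\tau_k$ is the same for all $k\notin J$, and:

1. $y_iF(k_i,x_i)\ge1$ for all but $o(n)$ training samples;
2. with probability $1-o(1)$ over a test input, $yF\ge1$ implies $yf>0$ for both $y\in\{\pm1\}$.

We write $Q_F(y|k)=\mathbb P_x(yF(k,x)\ge1)$.

Call a token *heavy* if $z_a\ge L-\sqrt L$ or $|u_a|>M$.

**Lemma 16.** *W.h.p. the following holds for every $(v,p)$ that has squared norm at most $nM$ and margin at least $1$ on all but $o(n)$ training samples. Let $J$ be the set of heavy signals, and let $S$ consist of $[b]$ and the heavy words. Then $(v,p)$ has a $(J,|S|)$-surrogate, and*

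$$|J|\rho^{-2}+|S|\le(1+o(1))\frac{\|v\|^2+\|p\|^2}{L^2}+b.\tag{A.3}$$

*Proof.* Call a word *marked* if $u_w^2+z_w^2\ge M^{-4}$. There are at most $2nM^5$ marked words, since otherwise $\lfloor2nM^5\rfloor+1$ of them would violate (A.1). Heavy words are marked, and every heavy token has $u_a^2+z_a^2\ge(1-o(1))L^2$. So (A.1) gives (A.3).

*Discretization.* Let $R=[V]\setminus S$. For $w\in R$, round $u_w$ and $z_w$ toward zero to multiples $\tilde u_w,\tilde z_w$ of $M^{-2}$. Unmarked words are rounded to $(0,0)$, and each marked word is described by $O(\log n)$ bits. Hence the triple $(R,\tilde u,\tilde z)$ lies in a set of size at most $\exp(nM^6)$ that does not depend on the training samples.

Put $\bar Z=\sum_{w\in R}\theta_we^{\tilde z_w}$. Counting only the unmarked words and using Lemma 19(a), we get

$$\bar Z\ge D_{b+2nM^5}=e^{L-O(\log\log n)},\qquad\text{so}\qquad e^{L-\sqrt L}\le M^{-12}\bar Z.$$

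*Concentration.* Call $x$ *typical* for the triple if both

$$\sum_{w\in R}(x_w-\theta_w)e^{\tilde z_w}\qquad\text{and}\qquad\sum_{w\in R}(x_w-\theta_w)e^{\tilde z_w}\tilde u_w$$

have absolute value at most $\bar Z/10$. The coefficients in these sums are at most $M^{-11}\bar Z$ in absolute value, and the variances are at most $M^{-10}\bar Z^2$. By (F1), $x$ is atypical with probability at most $e^{-M^9}$. So $n/M$ or more training samples are atypical with probability at most $2^ne^{-nM^8}$. A union bound shows that w.h.p. this happens for no triple.

*The surrogate.* Define

$$F_0(k,x)=\mathbb I(k\in J)\,e^{z_{\mu_k}}u_{\mu_k}+\sum_{w\in R}\theta_we^{\tilde z_w}\tilde u_w+\sum_{w\in S}x_we^{z_w}u_w .$$

For $w\in R$ we have $|e^{z_w}u_w-e^{\tilde z_w}\tilde u_w|\le3e^{\tilde z_w}/M$. A signal that is not heavy contributes at most $M^{-11}\bar Z$ to $|Zf|$. Hence every typical sample satisfies

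$$Z\ge0.8\bar Z,\qquad|Zf-F_0|\le0.2\bar Z.$$

For $F=F_0/(0.6\bar Z)$, typical samples therefore satisfy $yf\ge1\Rightarrow yF\ge1\Rightarrow yf>0$. This gives both surrogate properties. ∎

#### A.1.4 Sparse interpolators reproduce the labels

**Lemma 17.** *Fix $B>0$ and $\epsilon\in(0,1)$. W.h.p., for every $m\le Bn/\log n$, every function $F(k,x)=\tau_k+\sum_{w\in S}\beta_wx_w$ with $|S|\le m$ and property 1 of Definition 15 satisfies*

$$\sum_{k,y}q(k,y)\log\frac1{Q_F(y|k)+\epsilon}\le\frac{m\ell}n+\epsilon.$$

*Proof.* Delete from $F$ the words $w>N$. By Lemma 19(e), this changes $F$ on $O(m\log n/\log\log n)=o(n)$ training samples. It changes $Q_F$ by at most $m/n$, since $\theta_w<1/n$ for these words. After halving $\epsilon$, we may therefore assume that $w\le N$ for all $w\in S$.

Generate the training counts in two stages. First draw a pool of $n'=\lceil n\log n\rceil$ i.i.d. count vectors. Then choose $x_1,\dots,x_n$ from the pool without replacement. The *pattern* of $F$ is the collection of bits $\mathbb I(yF(k,x)\ge1)$, over all $k$, all $y$ and all $x$ in the pool. For fixed $S$, these bits record membership in a halfspace of $\mathbb R^{m+K}$. By (F3), the number of patterns is at most

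$$\left(\frac{eN}m\right)^m\left(\frac{2eKn'}{m+K+1}\right)^{m+K+1}=e^{m\ell+o(n)}.$$

Let $\hat Q_F$ be the version of $Q_F$ computed on the pool. The same count on $2n'$ points is $e^{O(n)}$, and $n'\gg n$. So (F3) gives $\sup_F|\hat Q_F-Q_F|=o(1)$ w.h.p.

Condition on the pool and on all pairs $(k_i,y_i)$. For a fixed pattern, let

$$\Xi=\prod_{i=1}^n\big(\mathbb I(y_iF(k_i,x_i)\ge1)+\epsilon/2\big).$$

Sampling without replacement has density at most $(1-n/n')^{-n}=e^{o(n)}$ with respect to sampling with replacement. Thus $\mathbb E\,\Xi\le e^{o(n)}\prod_i(\hat Q_F(y_i|k_i)+\epsilon/2)$. By Markov's inequality and a union bound, w.h.p. all values of $m$ and all patterns satisfy

$$\Xi\le e^{m\ell+o(n)}\prod_{i=1}^n\big(Q_F(y_i|k_i)+\epsilon\big).$$

Property 1 gives $\Xi\ge(\epsilon/2)^{o(n)}$. Take logarithms, and use that the empirical distribution of $(k_i,y_i)$ converges to $q$. ∎

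**Lemma 18.** *W.h.p. the following holds. Suppose that $(v,p)$ has a $(J,m)$-surrogate with*

$$|J|\rho^{-2}+m\le(1+o(1))\,n\,\mathrm{DL}^*/\ell.\tag{A.4}$$

*Then $J$ minimizes $\mathrm{DL}$, the two sides of (A.4) agree up to a factor $1+o(1)$, and (3.1) holds.*

*Proof.* Apply Lemma 17 with $\epsilon\to0$ sufficiently slowly, and put $\tilde Q=(Q_F+\epsilon)/(1+2\epsilon)$. Then $\sum_y\tilde Q(y|k)\le1$, and $\tilde Q(\cdot|k)$ is the same for all $k\notin J$. Therefore

$$\frac{m\ell}n+o(1)\ge\sum_kq(k)\sum_yq_J(y|k)\log\frac1{\tilde Q(y|k)}\ge H_J+\mathcal E,$$

where

$$\mathcal E=\sum_kq(k)\sum_y\Big(\sqrt{q_J(y|k)}-\sqrt{\tilde Q(y|k)}\Big)^2.$$

The second inequality uses $\log(s/t)\ge2(1-\sqrt{t/s})$. Adding $\kappa_n|J|$ to both sides gives

$$\kappa_n|J|+H_J+\mathcal E\le\frac\ell n\big(|J|\rho^{-2}+m\big)+o(1)\le\mathrm{DL}^*+o(1).$$

There are finitely many sets $J$. Hence $J$ is a minimizer for large $n$, both inequalities are asymptotically tight, and $\mathcal E=o(1)$.

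Property 2 now gives $\mathbb P(yf>0\mid k)\ge q_J(y|k)-o(1)$ for both labels. The left sides sum to at most $1$ and the values $q_J(y|k)$ sum to $1$, so (3.1) follows. ∎

#### A.1.5 Proofs of Theorems 5 and 8

*Proof of Theorem 5.* By (A.2), problem (2.1) is feasible and $\mathrm{OPT}_1=O(n\log n)$. Let $(v,p)$ be as in the second item. Lemma 16 provides a surrogate, and (A.2) and (A.3) show that it satisfies (A.4). Lemma 18 then gives (3.1). For an exact minimizer, tightness of (A.4) together with (A.3) gives the matching lower bound on $\mathrm{OPT}_1$. ∎

*Proof of Theorem 8.* Lemma 16 provides a surrogate with $m\ell/n\le B+o(1)$. Let $\varepsilon$ be the clean test error. By property 2, the average over $k$ of $Q_F$ at the flipped label is at most $\varepsilon+o(1)$. In Lemma 17, the terms with clean labels sum to at least $-\epsilon$. Jensen's inequality for the other two terms gives

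$$\eta\log\frac1{\varepsilon+\epsilon+o(1)}\le B+2\epsilon+o(1).$$

Let $\epsilon\to0$ slowly. ∎

#### A.1.6 Proof of Theorem 9

A solution lies in the span of the tokens, so its squared norm is $\sum_a\nu_a(u_a^2+z_a^2)$. Scaling up $v$ strictly increases all margins. Hence the Mangasarian–Fromovitz condition holds, and there are KKT multipliers $\lambda_i\ge0$ that vanish unless $y_if(X_i)=\gamma$. With $s_{ia}=x_{ia}e^{z_a}/Z_i$, stationarity reads

$$\nu_au_a=\sum_i\lambda_iy_is_{ia},\qquad\nu_az_a=\sum_i\lambda_is_{ia}(y_iu_a-\gamma).\tag{A.5}$$

In particular $\nu_az_a=\nu_au_a^2-\gamma\sum_i\lambda_is_{ia}$ and $\nu_a|u_a|\le\sum_i\lambda_is_{ia}$. These relations, and summation of (A.5) over $a$, give

$$z_a\le|u_a|(|u_a|-\gamma),\qquad\sum_a\nu_az_a=0,\qquad\gamma\sum_i\lambda_i=\|v\|^2.\tag{A.6}$$

So a token with a positive logit has $|u_a|>\gamma$. By (A.2) and Lemma 18, it suffices to find a $(J,m)$-surrogate with

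$$|J|\rho^{-2}+m\le(1+o(1))\frac{\mathrm{OPT}_\gamma}{\gamma^2+L^2}+b.\tag{A.7}$$

**Case 1: $\gamma\le\log^2n$.** Here $\mathrm{OPT}_\gamma\le nM$, so Lemma 16 applies. By (A.6), every heavy token has $u_a^2+z_a^2\ge(1-o(1))(\gamma^2+L^2)$. This gives (A.7).

**Case 2: $\gamma>\log^2n$.** Let $\epsilon=\log^{-1/4}n$ and $A=\{a:|u_a|\ge(1-\epsilon)\gamma\}$. Then

$$\sum_{a\in A}\nu_a\le(1+o(1))\,\mathrm{OPT}_\gamma/\gamma^2=O(n/\log n).$$

Since $L=o(\gamma)$, the signals and words of $A$ satisfy (A.7). We claim that

$$F=\frac{\epsilon\gamma}{3T}\sum_{a\in A}x_ae^{z_a}u_a$$

is a surrogate. For $a\notin A$, (A.6) gives $e^{z_a}|u_a|\le|u_a|e^{-\epsilon\gamma|u_a|}\le1/(\epsilon\gamma)$. So $yF\ge1$ implies $yf>0$ on every input of length at most $2T$. This is property 2.

For property 1, the margin constraint gives $y_i\sum_{a\in A}x_{ia}e^{z_a}u_a\ge\epsilon\gamma Z_i$. It remains to show that only $o(n)$ samples have

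$$Z_i<3T/(\epsilon\gamma)^2.\tag{A.8}$$

We first bound the positive logits. Suppose that $0\le t<t'$, that no logit lies in $(t,t')$, and that $U=\{a:z_a\ge t'\}$ is nonempty. If $\lambda_i>0$ and $X_i$ meets $U$, then

$$\sum_{a\in U}s_{ia}(y_iu_a-\gamma)=\sum_{a\notin U}s_{ia}(\gamma-y_iu_a)\le2Te^{t-t'}\big(\gamma+\max_a|u_a|\big).$$

Now sum the second equation of (A.5) over $U$. We have $\nu_a\ge n^{-2C}$, and both $\sum_i\lambda_i$ and $\max_a|u_a|$ are at most $n^{O(1)}\gamma$. Hence $(t'-t)e^{t'-t}\le n^{O(1)}\gamma^2$, and so $t'-t=O(\log(n\gamma))$.

All positive logits belong to $A$, so the largest is $O(|A|\log(n\gamma))$. By (A.6), the negative and positive parts of the logits satisfy

$$\sum_a\nu_az_a^-=\sum_a\nu_az_a^+=O\!\left(\frac{n^2\log(n\gamma)}{\log^2n}\right).$$

A sample satisfying (A.8) has $\Omega(\Lambda)$ private words, and $T=O(\Lambda\log n)$ because $\alpha=1$. So the average of $e^{z_w}$ over these words is $O(\log^{3/2}n/\gamma^2)\le1/\gamma$. By Jensen's inequality, their logits sum to at most $-\Omega(\Lambda\log\gamma)$. Different samples have different private words, and $\Lambda\ge n$. The number of samples satisfying (A.8) is therefore

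$$O\!\left(\frac{n^2}{\Lambda\log^2n}\cdot\frac{\log(n\gamma)}{\log\gamma}\right)=O(n/\log n).$$

None of the events used depends on $\gamma$, and all bounds are uniform in $\gamma$. ∎

### A.2 Proofs for Section 4

#### A.2.1 Proof of Theorem 10

We reduce the problem to squared hinge loss minimization, a connection studied in [Sha22]. By homogeneity we may take $\gamma=1/T$. The constraints become $y_i\sum_ax_{ia}u_a\ge t_i$, where $t_i=1+o(1)$ is the length of $X_i$ divided by $T$. On the span of the tokens, $\|v\|^2=(1+o(1))\sum_a\nu_au_a^2$. In the Gaussian case this follows from (F2) and $d\gg V$.

Here $\theta_w=\Lambda/w$. Let $h=\lceil n/\sqrt{\log n}\rceil$ and $D=D_h=\Theta(\Lambda\log n)=\Theta(T)$. Let $Y$ be the matrix with entries $x_{iw}-\theta_w$, for $i\in[n]$ and $w>h$. The subscript $>$ denotes restriction to the words $w>h$.

**Step 1: $\|YY^\top-DI\|=o(D)$ w.h.p.** Let $Y_1$ consist of the columns with $w\le n\log n$, and let $Y_2$ consist of the rest. Outside an event of probability $n^{-\omega(1)}$, (F1) bounds every squared entry by $(1+\theta_h)\log^4n\le\Lambda n^{-\Omega(1)}$. Outside another such event, Bernstein's inequality for the truncated squares bounds each squared row or column norm of either block by twice its mean plus $\Lambda n^{-\Omega(1)}$. These events are negligible in the expectations below, since the moments involved are polynomial in $n$.

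The squared row norms of $Y_1$ are thus $O(\Lambda\log\log n)$, and its squared column norms are $O(\Lambda\sqrt{\log n})$. By (F4) and Markov's inequality, $\|Y_1\|^2=o(D)$ w.h.p. Also $\sum_{h<w\le n\log n}\theta_w=o(D)$.

For the columns $c_w$ of $Y_2$, put $W_w=c_wc_w^\top-\theta_wI$. Then

$$\Big\|\sum_w\mathbb EW_w^2\Big\|\le\sum_{w>n\log n}\big((n+2)\theta_w^2+\theta_w\big)=O\Big(\frac{\Lambda^2}{\log n}\Big),\qquad\mathbb E\max_w\|W_w\|^2=O\Big(\frac{\Lambda^2}{\log^2n}\Big).$$

By (F5), $\mathbb E\|\sum_wW_w\|=O(\Lambda)=o(D)$. This proves the claim.

**Step 2: a feasible point.** Let $\bar y_k=\mathbb E[y|k]$, $r_i=y_i-\bar y_{k_i}$ and $\sigma^2=\mathbb Er_i^2$. Set

$$u_{\mu_k}=\bar y_k,\qquad u_>=Y^\top(YY^\top)^{-1}r,\qquad u_1=-\langle\theta_>,u_>\rangle/\Lambda,$$

and set all other scores to zero. Given the inputs, the $r_i$ are independent and centered, with variance at most $1$. So $\langle\theta_>,u_>\rangle$ has conditional second moment at most $2\|\theta_>\|^2/D=o(\Lambda/n)$. Hence $|u_1|\le(n\Lambda)^{-1/2}$ w.h.p., and by (F1),

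$$\sum_ax_{ia}u_a=y_i+u_1(x_{i1}-\Lambda)=y_i+o(1)\qquad\text{for all }i.$$

After scaling by $1+o(1)$, this point is feasible. Since $\rho^{-2}=o(n/D)$, its squared norm is $(\sigma^2+o(1))n/D$.

**Step 3: the minimizer.** Write the unnormalized output of the minimizer as

$$\phi(k,x)+\langle u_>,x_>-\theta_>\rangle,$$

where $\phi$ is a class-dependent bias plus a linear function of $x_1,\dots,x_h$. Steps 1 and 2 give $\|Yu_>\|^2\le(\sigma^2+o(1))n$. Let $\bar\phi$ be $\phi$ clipped to $[-1,1]$. The constraints imply

$$\frac1n\sum_i\big(y_i-\bar\phi(k_i,x_i)\big)^2\le\frac1n\sum_i\big(1-y_i\phi(k_i,x_i)\big)_+^2\le\sigma^2+o(1).$$

The loss $(y-\bar\phi)^2$ is bounded, and its superlevel sets are halfspaces in dimension $h+K=o(n)$. By (F3), $\mathbb E(y-\bar\phi)^2\le\sigma^2+o(1)$, that is, $\mathbb E(\bar\phi-\bar y_k)^2=o(1)$. Since $|\bar y_k|<1$, it follows that $\phi\to\bar y_k$ in probability on test inputs.

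The remaining term is centered and has test variance at most $\theta_h\|u_>\|^2=O(1/\sqrt{\log n})$. So the output converges to $\mathbb E[y|k]$, and its sign has error $R^*+o(1)$. ∎

#### A.2.2 Proof of Proposition 11

For the uniform law, $L=\log T+o(1)$ and Lemma 19(a)–(c) still hold. So the proofs of Lemmas 14 and 16 apply unchanged. W.h.p. no word occurs twice in training, and no word $w\le b$ occurs at all.

Form a list whose lower layer maps each signal to its Bayes label. Its upper layer contains one word from each sample with the other label. Lemma 14 gives $\mathrm{OPT}_1\le(R^*+o(1))nL^2$. By Lemma 16, every solution has a surrogate $F$ with $m\le(R^*+o(1))n$ words.

We have $F(k_i,x_i)=\tau_{k_i}$ for all but $m$ samples. Property 1 therefore gives

$$\sum_{k,y}q(k,y)\,\mathbb I(y\tau_k\ge1)\ge1-R^*-o(1).$$

A test input has $F=\tau_k$ with probability at least $1-mT/V=1-o(1)$. Property 2 completes the proof. ∎

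### A.3 Supplement Lemmas

We use the following known results.

**(F1) Bernstein's inequality.** If $x_w\sim\mathrm{Poisson}(\theta_w)$ are independent and $|\beta_w|\le B$, then

$$\mathbb P\Big(\Big|\sum_w\beta_w(x_w-\theta_w)\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_w\theta_w\beta_w^2+2Bt/3}\Big).$$

**(F2) [DS01].** For $s\le d$, all singular values of a $d\times s$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$.

**(F3) [VC71] and Sauer's lemma.** Suppose that a class of sets induces at most $G$ subsets on any $2j$ points. Then its frequencies on $j$ i.i.d. points are uniformly within $t$ of their probabilities, except with probability $4Ge^{-jt^2/8}$. Halfspaces of $\mathbb R^s$ induce at most $(ej/(s+1))^{s+1}$ subsets on $j\ge s+1$ points.

**(F4) [BvH16, Theorem 3.1], after Gaussian symmetrization.** If $Y$ has $n\ge2$ rows and independent centered entries, then

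$$\mathbb E\|Y\|\le O(1)\cdot\mathbb E\Big[\max_i\|Y_{i\cdot}\|+\max_w\|Y_{\cdot w}\|+\sqrt{\log n}\,\max_{i,w}|Y_{iw}|\Big].$$

**(F5) [Tro16, Theorem I].** If $W_w$ are independent centered symmetric $n\times n$ matrices, $n\ge2$, then

$$\mathbb E\Big\|\sum_wW_w\Big\|\le O(1)\cdot\Big(\sqrt{\log n}\,\Big\|\sum_w\mathbb EW_w^2\Big\|^{1/2}+\log n\,\big(\mathbb E\max_w\|W_w\|^2\big)^{1/2}\Big).$$

A word is *private* to a training sample if it occurs once in that sample and nowhere else in the training set.

**Lemma 19.** *Under Assumption 3, (a) holds, and (b)–(e) hold w.h.p.*

*(a) $\log D_j=L+O(\log\log n)$ whenever $|\log(j/n)|=O(\log\log n)$.*

*(b) The Gram matrix of any set of at most $n^{1+c/2}$ words has all its eigenvalues equal to $1+o(1)$, uniformly over such sets.*

*(c) Every training sample has length $(1+o(1))T$ and contains at most $2D_b$ occurrences of words $w>b$.*

*(d) Every training sample has $\Omega(\Lambda)$ private words in $(N/2,N]$.*

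*(e) Every word $w>N$ occurs $O(\log n/\log\log n)$ times in the training set.*

*Proof.* (a) If $4j\le V$, then $D_j-D_{2j}\le j\theta_j$ and $D_{2j}\ge2j\theta_{4j}$. So $D_{2j}\le D_j\le(1+4^\alpha)D_{2j}$. Iterate this $O(\log\log n)$ times.

(b) Only the Gaussian case needs proof. Apply (F2) in dimension $d-K$ with $s=\lfloor n^{1+c/2}\rfloor$ and $t=2\sqrt{s\log V}=o(\sqrt d)$. Then take a union bound over at most $V^s$ sets.

(c) This follows from (F1), since $T\ge D_b\ge n^{\Omega(1)}$.

(d) The words in $(N/2,N]$ are private to a given sample independently, each with probability $\theta_we^{-n\theta_w}\ge e^{-2^\alpha}/n$. Apply a Chernoff bound and a union bound over the samples.

(e) The total count of such a word is Poisson with mean below $1$, so it reaches $j$ with probability at most $1/j!$. Take a union bound over $V\le n^C$ words. ∎
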